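# Optimal Stability-Based PAC-Bayes Bounds for Multi-view Learning at Every Error Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stability-based PAC-Bayes bounds for multi-view learning contain an additive term of order $\beta^2\ln(1/\delta)$, where $\beta$ is the stability coefficient. In high dimension this term persists however large the sample and however small the training error. We replace it by a shift of the error on the probit scale. As the sample size $m$ grows, the new bound at empirical Gibbs error $q$ converges to $\Phi(\Phi^{-1}(q)+\beta/\sqrt2)$, where $\Phi$ is the standard normal distribution function. This value is exactly optimal for every $q$ and $\beta$. The convergence holds whenever $\ln(1/\delta)=o(\sqrt m)$, and no nontrivial bound exists when $\ln(1/\delta)/\sqrt m\to\infty$. For finite samples, we determine the optimal dimension-free bound at every error level up to an absolute constant. The lower bounds use linear classifiers on two perfectly agreeing views.

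*Key words:* Multi-view Learning, PAC-Bayes Analysis, Stability, Gaussian Randomization, Lower Bounds

## 1. Introduction

An object is often recorded in several ways, as when a video supplies both pictures and sound. Multi-view algorithms fit a predictor to each description and encourage the predictors to agree. The combined feature space can be very large, so guarantees that do not depend on its dimension are of particular interest.

PAC-Bayes theory has been applied to such algorithms through priors that reward agreement [2] and through hierarchies of distributions over the views [3, 4]. Building on Rivasplata et al. [5], Sun, Yu, Shawe-Taylor and Mao [1] centered a view-consistency prior at the expected output of the algorithm. Their main theorem bounds the binary KL divergence between the empirical and true Gibbs errors in terms of the stability coefficient $\beta$.

That theorem charges the same price for instability at every error level. For a support vector machine with a fixed cost parameter, $\beta$ need not decrease with the sample size. In high dimension the certificate then stays bounded away from zero even for a classifier with no training error. We show that the true price is nearly proportional to the error itself. The contributions are as follows.

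- We prove a KL bound in which a probit shift replaces the additive stability term (Theorem 3). Its large-sample limit is exactly optimal, and we locate the confidence level at which the limit breaks down (Theorem 5).
- We prove finite-sample upper and lower bounds that match up to an absolute constant at every error level (Theorems 4 and 6).
- For true errors at most $1/2$, we recover the main theorem of [1] up to a constant, in every dimension and for every choice of its prior parameters. Its stability term is essentially multiplied by the true error (Corollary 2).

Section 2 fixes notation and reviews earlier bounds. Section 3 states the new bounds, and Section 4 applies them to the multi-view support vector machine (MvSVM). Section 5 examines tightness and Section 6 concludes. The derivations are in the appendices.

## 2. Preliminary Work

### 2.1. Multi-view Learning

An example is $z=(\mathbf x,y)$, where $\mathbf x=[\mathbf x_1^\top,\mathbf x_2^\top]^\top\in\mathbb R^n$ and $y\in\{-1,1\}$. Put $\tilde{\mathbf x}=[\mathbf x_1^\top,-\mathbf x_2^\top]^\top$, so that $\mathbf u^\top\tilde{\mathbf x}$ is the disagreement between the views under the weight vector $\mathbf u$.

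An algorithm $A$ maps a sample $S=(z_1,\dots,z_m)\sim\mathcal D^m$ to $\mathbf u=A(S)\in\mathbb R^n$. Two samples are *neighbors* if they differ in one example. The algorithm is *$\beta$-stable* if $\|A(S)-A(S')\|\le\beta$ for all neighbors. This is the coefficient used in the proofs of the bounds in [1, 5].

The posterior is $Q=\mathcal N(A(S),\mathbf I)$. For a loss $\ell(\mathbf w,z)\in\{0,1\}$, define

$$e_{\mathcal D}(\mathbf w)=\mathbb E_{z\sim\mathcal D}\,\ell(\mathbf w,z),\qquad e_S(\mathbf w)=\frac1m\sum_{i=1}^m\ell(\mathbf w,z_i).$$

The true and empirical Gibbs errors are $E=\mathbb E_Q\,e_{\mathcal D}$ and $\hat E=\mathbb E_Q\,e_S$. Let $F=1-\Phi$. For linear classifiers, the Gibbs loss of an example is $F(y\mathbf u^\top\mathbf x/\|\mathbf x\|)$.

Our upper bounds allow any such loss, any number of views, and any Borel subset $\mathcal Z$ of a Polish space as the example space. All maps are assumed Borel. We write $\mathrm{KL}_+(q\|p)$ for the Bernoulli divergence when $q<p$, and set it to zero when $q\ge p$.

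### 2.2. Stability-Based PAC-Bayes Bounds

The prior of [1] is $\mathcal N(\mathbb E[\mathbf u],\Sigma)$ with $\Sigma^{-1}=\mathbf I/\sigma_1^2+\mathbb E[\tilde{\mathbf x}\tilde{\mathbf x}^\top]/\sigma_2^2$. Let $R=\sup\|\tilde{\mathbf x}\|$ and $\kappa=1/\sigma_1^2+R^2/\sigma_2^2$.

**Theorem 1** (Sun et al. [1, Theorem 7]). *With probability at least $1-\delta$,*

$$\mathrm{KL}_+(\hat E\|E)\le\kappa\beta^2\Big(1+\sqrt{\tfrac12\ln\tfrac3\delta}\Big)^2+\frac{\Delta+\ln\frac{3(m+1)}\delta}{m},\tag{1}$$

*where $\Delta$ is an empirical upper confidence bound on $\mathrm{KL}(\mathcal N(0,\mathbf I)\|\mathcal N(0,\Sigma))$.*

We describe $\Delta$ by its role because the printed formula omits some factors that are present in Equation (25) of [1]. The dimension-free counterpart is the following.

**Theorem 2** (Rivasplata et al. [5, Theorem 2]; see also [1, Theorem 8]). *With probability at least $1-\delta$,*

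$$\mathrm{KL}_+(\hat E\|E)\le\frac{\beta^2}2\Big(1+\sqrt{\tfrac12\ln\tfrac2\delta}\Big)^2+\frac1m\ln\frac{2(m+1)}\delta.\tag{2}$$

Maurer [6] gave single-draw versions of (2) in which the variance of $A(S)$ replaces $m\beta^2$. Lampert et al. [7] bounded the approximate max-information of the Gaussian mechanism by a quantity linear in $m$. In the worst case both approaches retain an additive stability term.

### 2.3. Other Generalization Bounds

The Gibbs loss is uniformly stable in the sense of [8], with coefficient at most $\beta/\sqrt{2\pi}$. Nguyen-Cung and Nguyen [10], improving on [9], therefore give $E-\hat E=O(\beta\ln(1/\delta)+\sqrt{\ln(1/\delta)/m})$. This is optimal under uniform stability alone [10, 11]. The variance-sensitive version in [10] reduces the sampling term but keeps the stability term.

Sampling from $Q$ also satisfies Gaussian differential privacy [12]. This yields a bound *in expectation* through the Gaussian trade-off curve with shift $\beta$ (see [13, Proposition B.7]), which is the earlier statement closest in form to ours. The high-probability theorems of [14, 15, 16] pass through approximate differential privacy and lose a factor $e^{O(\varepsilon)}$, with $\varepsilon$ of order $\beta\sqrt{\ln(1/\delta)}$ or larger. Our shift does not depend on $\delta$ and tends to $\beta/\sqrt2$.

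The proofs borrow several ideas. Amplifying a rare failure until it contradicts a bound in expectation comes from [14], and enlarging an event in Hamming distance is the blowing-up method [18]. Exponential weights serve as a proof device in [17]. Lemma 1 rests on Hamilton's gradient estimate [19] and standard heat-flow interpolation [20]. The lower bounds use memorization as in [24], ramps as in [11], the exponential mechanism [22] and exponential random shifts [23].

## 3. Error-Dependent PAC-Bayes Bounds for Multi-view Algorithms

Define the probit shift

$$T_b(p)=F\big(F^{-1}(p)+b\big).$$

It is an increasing bijection of $[0,1]$ with inverse $T_{-b}$. For $b\ge0$ we have $T_b(p)\le p$, and $T_b$ is convex because $T_b'(p)=\exp(-bF^{-1}(p)-b^2/2)$ is nondecreasing. From now on $\delta\in(0,1/6]$.

### 3.1. The Bound with a Probit Shift

For $\lambda>0$, $s\in(0,1)$ and $\omega\ge0$, put

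$$b=\frac{\beta}{\sqrt{2(1-s+\omega)}},\qquad G(x)=\left(\frac{\beta x}{\lambda\sqrt{2(s+\omega)}}+\sqrt{\frac xs+n\ln\Big(1+\frac\omega s\Big)}\right)^2.\tag{3}$$

**Theorem 3.** *Let $A$ be $\beta$-stable and let $\Lambda=\ln\frac{4(m+1)}\delta$. For any $\mathcal D$, with probability at least $1-\delta$, simultaneously for all $\lambda,s,\omega$,*

$$\mathrm{KL}_+\left(\hat E+\frac{\Lambda}{\lambda m}\,\Big\|\,e^{-\lambda}T_b(E)\right)\le\frac{G(\Lambda)}m.\tag{4}$$

The three parameters do not change the classifier and may be optimized after seeing the sample. The parameter $\omega$ plays the role of the prior variance in Theorem 1. At $\omega=0$ the bound is dimension-free, with $G(\Lambda)=(\beta\Lambda/\lambda+\sqrt{2\Lambda})^2/(2s)$. Unlike the right side of (2), the right side of (4) tends to zero for fixed $\beta$.

Since $\mathrm{KL}_+(q\|p)\ge(\sqrt p-\sqrt q)_+^2$, inequality (4) implies

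$$T_b(E)\le e^\lambda\left(\sqrt{\hat E+\frac\Lambda{\lambda m}}+\sqrt{\frac{G(\Lambda)}m}\right)^2.\tag{5}$$

**Corollary 1.** *On the event of Theorem 3,*

$$E\le x\exp\Big(\beta\sqrt{2\ln(1/x)}\Big),\qquad x=\min\Big\{1,\;9\hat E+\frac{27\Lambda+9\beta^2\Lambda^2}{m}\Big\}.$$

### 3.2. The Bound at a Prescribed Error Level

The next bound has no $\ln m$ term.

**Theorem 4.** *Let $A$ be $\beta$-stable. Fix $p\in(0,1]$ and $\sigma\ge1$, and put $b=\beta/\sigma$, $\Lambda_0=\ln(4/\delta)$ and*

$$\lambda_p=\max\left\{\sqrt{\frac{\Lambda_0+n\ln\sigma}{mp}},\ \frac{\sqrt{b\Lambda_0}}{(mp)^{1/4}}\right\},\qquad\varepsilon_p=4b\sqrt{\ln\frac ep}+15\lambda_p.$$

*For any $\mathcal D$, with probability at least $1-\delta$,*

$$E-\hat E\le\varepsilon_p\max\{E,p\}.\tag{6}$$

Thus, for $\sigma=1$, the gap of a classifier with $E\le p$ is at most a constant times

$$\min\left\{p,\ \ \beta p\sqrt{\ln\frac ep}+\frac{p^{3/4}\sqrt{\beta\ln(1/\delta)}}{m^{1/4}}+\sqrt{\frac{p\ln(1/\delta)}m}\right\}.\tag{7}$$

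**Corollary 2.** *There is an absolute constant $C$ such that, for each fixed $\sigma\ge1$, with probability at least $1-\delta$, either $E=0$ or*

$$\frac{(E-\hat E)_+^2}{E}\le C\left(\frac{\beta^2}{\sigma^2}\,E\ln\frac1{\delta E}+\frac{n\ln\sigma+\ln\frac{\ln(3m)}\delta}{m}\right).\tag{8}$$

To compare this with Theorem 1, note that $\mathrm{KL}_+(\hat E\|E)\le2(E-\hat E)_+^2/E$ when $E\le1/2$. If $\kappa>1/2$, take $\sigma=1$. Otherwise take $\sigma^2=1/\kappa$. In that case every eigenvalue of $\Sigma^{-1}$ is at most $\kappa$, so

$$\mathrm{KL}(\mathcal N(0,\mathbf I)\|\mathcal N(0,\Sigma))\ge\tfrac n2(\kappa-1-\ln\kappa)\ge\tfrac n4\ln\sigma.$$

In both cases (8) gives (1) up to a constant, with $\kappa\beta^2\ln(1/\delta)$ reduced to $\kappa\beta^2E\ln(1/(\delta E))$ and $\ln m$ reduced to $\ln\ln(3m)$.

The cases $\omega=0$ and $\sigma=1$ extend to linear classifiers in a separable Hilbert space. Projection onto the first $n$ coordinates preserves stability, and both Gibbs errors converge for every sample as $n\to\infty$. The inequalities therefore hold on the limit superior of the corresponding events, which has probability at least $1-\delta$.

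## 4. The Stability Coefficient of the Multi-view SVM

Consider the MvSVM with its co-regularizer evaluated on an unlabeled set $\mathcal U$ independent of $S$. We condition on $\mathcal U$. As in [25], the two penalties combine into one quadratic form:

$$J_S(\mathbf u)=C_1\sum_{i=1}^m(1-y_i\mathbf u^\top\mathbf x^{(i)})_++\tfrac12\mathbf u^\top\mathbf H\mathbf u,\qquad\mathbf H=\mathbf I+2C_2\sum_{\mathbf x\in\mathcal U}\tilde{\mathbf x}\tilde{\mathbf x}^\top.$$

Let $R_{\mathbf H}=\sup\|\mathbf H^{-1/2}\mathbf x\|\le R$, and let $\mathbf u$ minimize $J_S$.

**Corollary 3.** *Theorems 3 and 4 hold with $\beta=2C_1R_{\mathbf H}$, both for $Q=\mathcal N(\mathbf u,\mathbf I)$ and for the view-consistent posterior $Q=\mathcal N(\mathbf u,\mathbf H^{-1})$.*

*Proof.* We use the argument of [8]. Let $\mathbf d$ be the difference of the minimizers for neighbors whose differing inputs are $\mathbf x$ and $\mathbf x'$. Adding the two strong convexity inequalities gives

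$$\|\mathbf H^{1/2}\mathbf d\|^2\le C_1\big(|\mathbf d^\top\mathbf x|+|\mathbf d^\top\mathbf x'|\big)\le2C_1R_{\mathbf H}\|\mathbf H^{1/2}\mathbf d\|.$$

Hence $\|\mathbf d\|\le\|\mathbf H^{1/2}\mathbf d\|\le\beta$. For the second posterior, apply the theorems to the output $\mathbf H^{1/2}\mathbf u$ and the loss $\ell(\mathbf H^{-1/2}\mathbf w,z)$. □

### 4.1. Remarks on the Regularization Parameters

Increasing $C_2$ cannot increase $R_{\mathbf H}$, so enforcing agreement can only reduce the shift. With this coefficient, the right side of (2) vanishes only if $C_1R_{\mathbf H}\to0$. Corollary 1 certifies $E\to0$ for fixed $C_1$ whenever $\hat E\to0$.

We do not use the coefficient in [1, Theorem 9], where the co-regularizer is evaluated on $S$ itself. Its proof inserts an upper bound on a Bregman divergence where a lower bound is needed.

## 5. Tightness of the Bounds

### 5.1. The Exact Large-Sample Bound

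For $q\in(0,1)$, let $B(m,\beta,\delta,q)$ be the supremum of all $p$ such that

$$\Pr(\hat E\le q,\ E\ge p)>\delta$$

for some two-view linear classification problem, of any dimension, and some $\beta$-stable algorithm. Every dimension-free certificate $E\le f(\hat E)$ with $f$ nondecreasing must satisfy $f(q)\ge B(m,\beta,\delta,q)$.

**Theorem 5.** *Let $\beta>0$ and $q\in(0,1)$.*

1. *For all $m$ and $\delta$, $B(m,\beta,\delta,q)\ge\Phi(\Phi^{-1}(q)+\beta/\sqrt2)$.*
2. *If $\ln(1/\delta_m)=o(\sqrt m)$, then $B(m,\beta,\delta_m,q)\to\Phi(\Phi^{-1}(q)+\beta/\sqrt2)$, and the bound of Theorem 3 attains this limit.*
3. *If $\ln(1/\delta_m)/\sqrt m\to\infty$, then $B(m,\beta,\delta_m,q)\to1$.*
4. *For fixed $\delta$, $B(m,c\sqrt{\ln m},\delta,1/m)$ equals $m^{-(1-c/2)^2+o(1)}$ if $0<c<2$, and tends to $1$ if $c>2$.*

Part 1 also explains why the form of the bound had to change. Together with Pinsker's inequality at $q=1/2$, it shows that any dimension-free inequality $\mathrm{KL}_+(\hat E\|E)\le\varepsilon(m,\beta,\delta)$ has $\varepsilon=\Omega(\min\{1,\beta^2\})$. Such an inequality certifies nothing below $1-e^{-\varepsilon}$, even at $\hat E=0$.

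### 5.2. The Finite-Sample Lower Bound

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. For all $m\ge1$, $\beta>0$, $p\in(0,1]$ and $\delta\le e^{-12}$, there are a two-view linear problem and a $\beta$-stable algorithm such that, with probability greater than $\delta$,*

$$E\le p\qquad\text{and}\qquad E-\hat E\ge c\,p\min\{1,\varepsilon_p\},$$

*where $\varepsilon_p$ is evaluated at $\sigma=1$.*

Consequently every term in (7) is necessary.

### 5.3. Numerical Comparison

Table 1 evaluates the formulas and involves no training. Theorem 3 is used with $s=1/2$ and $\omega=0$, without optimization.

*Table 1: Certified upper bounds on $E$ for $\hat E=0.01$ and $\delta=0.05$.*

| $\beta$ | Theorem 2, $m\to\infty$ | Theorem 3, $m=10^4$, $\lambda=3/4$ | Theorem 3, $m=10^6$, $\lambda=1/3$ | Optimal limit |
|---|---|---|---|---|
| 0.25 | 0.194 | 0.112 | 0.033 | 0.016 |
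| 0.5 | 0.529 | 0.221 | 0.065 | 0.024 |
| 1 | 0.943 | 0.541 | 0.188 | 0.053 |

When $m\beta^2$ is small, the earlier bounds can still be numerically smaller because of their constants.

## 6. Conclusion

Gaussian randomization of a $\beta$-stable algorithm costs, in the large-sample worst case, exactly $\beta/\sqrt2$ on the probit scale. We have given a computable bound attaining this limit, and matching finite-sample bounds at every error level. The optimality statements concern dimension-free, distribution-free bounds. We have not determined the sharp dependence on a fixed dimension, or the exact limit when $\ln(1/\delta)$ is proportional to $\sqrt m$.

## A. Two Gaussian Estimates

In Appendices A and B the parameters $\lambda,s,\omega$ are fixed, and $b$ and $G$ are given by (3). The idea is to split the noise in two. Variance $1-s+\omega$ hides each individual example, and variance $s+\omega$ lets an auxiliary learner search for an overfitting classifier.

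**Lemma 1.** *Let $C\subseteq\mathbb R^n$ have positive Lebesgue measure, and put $U_t(\mathbf v)=-\ln\mathcal N(\mathbf v,t\mathbf I)(C)$. Then $\sqrt{2tU_t}$ is 1-Lipschitz. Moreover, for $Y\sim\mathcal N(\mathbf u,(1-s+\omega)\mathbf I)$ and any $\mathbf u'$,*

$$\sqrt{\mathbb E\,U_{s+\omega}(Y)}\le\frac{\|\mathbf u-\mathbf u'\|}{\sqrt{2(s+\omega)}}+\sqrt{\frac{U_1(\mathbf u')}s+n\ln\Big(1+\frac\omega s\Big)}.\tag{9}$$

*Proof.* Let $\rho$ be $\mathcal N(\mathbf v,t\mathbf I)$ conditioned on $C$. Differentiation under the integral gives $\mathbb E_\rho[\mathbf w-\mathbf v]=t\theta$, where $\theta=-\nabla U_t(\mathbf v)$. By Jensen's inequality,

$$t\|\theta\|^2\le\ln\mathbb E_\rho\, e^{\theta^\top(\mathbf w-\mathbf v)}\le U_t(\mathbf v)+t\|\theta\|^2/2.$$

Thus $\|\nabla U_t\|^2\le2U_t/t$, which proves the Lipschitz claim. By that claim and Minkowski's inequality, it suffices to prove (9) for $\mathbf u=\mathbf u'$.

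The heat equation gives $\partial_tU_t=\frac12\nabla^2U_t-\frac12\|\nabla U_t\|^2$, where $\nabla^2$ is the Laplacian. A bounded part of $C$ has positive measure, so $U_t$ grows at most quadratically, uniformly for $t\in[s,1]$. The same then holds for $\|\nabla U_t\|^2$.

Let $\mathbf B_\tau$ be Brownian motion and put $f(\tau)=\mathbb E\,U_{1-\tau}(\mathbf u+\mathbf B_\tau)$ for $\tau\le1-s$. Itô's formula, whose martingale term is square integrable, gives

$$f'(\tau)=\tfrac12\mathbb E\|\nabla U_{1-\tau}(\mathbf u+\mathbf B_\tau)\|^2\le\frac{f(\tau)}{1-\tau}.$$

So $(1-\tau)f(\tau)$ is nonincreasing. Hence $\mathbb E\,U_s(Y_0)\le U_1(\mathbf u)/s$ for $Y_0\sim\mathcal N(\mathbf u,(1-s)\mathbf I)$.

Now write $Y=Y_0+\sqrt\omega\,\mathbf g$ with $\mathbf g$ an independent standard Gaussian vector. Put $t=s+\omega$, and let $\rho$ be $\mathcal N(Y_0,s\mathbf I)$ conditioned on $C$. Since $\rho(C)=1$,

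$$U_t(Y)\le\mathrm{KL}(\rho\|\mathcal N(Y,t\mathbf I))=U_s(Y_0)+\frac n2\ln\frac ts+\mathbb E_\rho\left[\frac{\|\mathbf w-Y\|^2}{2t}-\frac{\|\mathbf w-Y_0\|^2}{2s}\right].$$

Averaged over $\mathbf g$, the last term is at most $n\omega/(2t)\le\frac n2\ln(t/s)$. This proves (9). □

Taking $C$ to be a half-line shows that $\sqrt{-2\ln F}$ is 1-Lipschitz. Hence, for $a\ge0$ and $x\in(0,1]$,

$$T_a(x)\ge x\,e^{-a\sqrt{2\ln(1/x)}-a^2/2},\qquad T_{-a}(x)\le x\,e^{a\sqrt{2\ln(1/x)}}.\tag{10}$$

A *one-example experiment on* $W\subseteq\mathbb R^n$ is specified by:

- a map $\mathbf a:\mathcal Z\to\mathbb R^n$ whose range has diameter at most $\beta$;
- a probability measure $\mathcal D'\ge e^{-\lambda}\mathcal D$;
- a probability kernel $\mathbf v\mapsto\mu_{\mathbf v}$ from $\mathbb R^n$ to $W$.

The experiment draws $z\sim\mathcal D'$, then $Y\sim\mathcal N(\mathbf a(z),(1-s+\omega)\mathbf I)$, and then $\mathbf w\sim\mu_Y$.

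**Lemma 2.** *In every one-example experiment on $W$:*

*(a) if $e_{\mathcal D}\ge p$ on $W$, then $\mathbb E\,\ell(\mathbf w,z)\ge e^{-\lambda}T_b(p)$;*

*(b) in general, $\mathbb E\,\ell(\mathbf w,z)\ge e^{-\lambda}T_{\sqrt2b}(\mathbb E\,e_{\mathcal D}(\mathbf w))$.*

*Proof.* Let $f(\mathbf c,z)$ be the mean of $\ell(\mathbf w,z)$ when $Y$ is centered at $\mathbf c$ and $\mathbf w\sim\mu_Y$. Then

$$\mathbb E\,\ell(\mathbf w,z)\ge e^{-\lambda}\int f(\mathbf a(z),z)\,d\mathcal D(z).$$

By the Neyman–Pearson lemma for two Gaussians with equal covariance, $f(\mathbf c',z)\ge T_a(f(\mathbf c,z))$ whenever $\|\mathbf c-\mathbf c'\|\le a\sqrt{1-s+\omega}$.

(a) Jung's theorem [21] states that a subset of $\mathbb R^n$ of diameter at most $\beta$ lies in a closed ball of radius $\beta\sqrt{n/(2n+2)}\le\beta/\sqrt2$. Let $\mathbf c$ be the center of such a ball for the range of $\mathbf a$. Then $f(\mathbf a(z),z)\ge T_b(f(\mathbf c,z))$. Also $\int f(\mathbf c,z)\,d\mathcal D(z)\ge p$, because every $\mu_{\mathbf v}$ is carried by $W$. Jensen's inequality finishes the proof.

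(b) Integrate $f(\mathbf a(z),z)\ge T_{\sqrt2b}(f(\mathbf a(z'),z))$ against $\mathcal D(dz)\mathcal D'(dz')$ and use Jensen's inequality. The integral of $f(\mathbf a(z'),z)$ is $\mathbb E\,e_{\mathcal D}(\mathbf w)$. □

## B. From One Example to the Whole Sample

**Lemma 3.** *Let $r:W\times\mathcal Z\to(0,\infty)$ have bounded logarithm and satisfy $|\ln r(\mathbf w,z)-\ln r(\mathbf w,z')|\le\eta$. Suppose that $\mathbb E\,r(\mathbf w,z)\le1$ in every one-example experiment on $W$. Put*

$$X(\mathbf w,S)=\sum_{i=1}^m\ln r(\mathbf w,z_i),\qquad\varphi(x)=\frac{\eta x}\lambda+G(x).$$

*Then, for $L\ge2$, $S\sim\mathcal D^m$ and $\mathbf w\sim Q$,*

$$\Pr\big(\mathbf w\in W,\ X(\mathbf w,S)\ge\varphi(L)\big)\le e^{-L}.$$

*Proof.* The function $\varphi$ is strictly increasing. By Minkowski's inequality, every random variable $\xi\ge0$ satisfies

$$\mathbb E\,G(\xi)\le G\big(\sqrt{\mathbb E\xi^2}\big),\qquad\mathbb E\,\varphi(\xi)\le\varphi\big(\sqrt{\mathbb E\xi^2}\big).\tag{11}$$

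Let $C_S=\{\mathbf w\in W:X(\mathbf w,S)\ge\varphi(L)\}$ and $h(S)=\mathcal N(A(S),\mathbf I)(C_S)$. Suppose, for a contradiction, that $\mathbb E\,h>e^{-L}$.

*Step 1: tilting the sample.* By inner regularity, there are finitely many disjoint nonempty compact sets $K_j\subseteq\mathcal Z^m$ and constants $c_j\in(0,1]$ such that $h_0=\sum_jc_j\mathbf 1_{K_j}\le h$ and $\mathbb E\,h_0>e^{-L}$. With $d_H$ the Hamming distance, define

$$V(S)=\min_j\{\lambda\,d_H(S,K_j)-\ln c_j\},\qquad d\nu\propto e^{-V}d\mathcal D^m.$$

Hamming neighborhoods of compact sets are closed, so $V$ is Borel. It is bounded and nonnegative, and it changes by at most $\lambda$ between neighbors. Since $e^{-V}\ge h_0$,

$$\mathbb E_\nu e^V=1/\mathbb E\,e^{-V}<e^L.$$

For $x\ge0$ we have $x^2\le L^2+2L(e^{x-L}-1)$. Indeed, the right side minus the left has derivative $2e^x(Le^{-L}-xe^{-x})$, so its minimum is at $0$ or $L$. It is nonnegative at both points because $L\ge2$. Therefore $\mathbb E_\nu V^2<L^2$, and (11) gives

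$$\mathbb E_\nu\,\varphi(V)<\varphi(L).\tag{12}$$

*Step 2: an upper bound.* Draw $S\sim\nu$ and $Y\sim\mathcal N(A(S),(1-s+\omega)\mathbf I)$. For $0\le i\le m$, put

$$M_i=\int_W\prod_{k\le i}r(\mathbf w,z_k)\ \mathcal N(Y,(s+\omega)\mathbf I)(d\mathbf w).$$

The set $W$ has positive measure, and $A$ and $\ln r$ are bounded, so each $\ln M_i$ is integrable. We have $M_i/M_{i-1}=\int r(\mathbf w,z_i)\,\mu_Y(d\mathbf w)$, where $\mu_Y$ is the normalization of the measure defining $M_{i-1}$. This kernel does not depend on $z_i$.

Condition on all examples except $z_i$. The conditional law of $z_i$ has density at least $e^{-\lambda}$ with respect to $\mathcal D$. The range of $z_i\mapsto A(S)$ has diameter at most $\beta$. This is a one-example experiment on $W$, so $\mathbb E[M_i/M_{i-1}]\le1$. Jensen's inequality and $M_0\le1$ now give

$$\mathbb E\ln M_m\le0.\tag{13}$$

*Step 3: a lower bound.* Fix $S$. By the definition of $V$, some $S'$ satisfies $d_H(S,S')\le V(S)/\lambda$ and $h(S')\ge e^{-V(S)}$. Consequently $\|A(S)-A(S')\|\le\beta V(S)/\lambda$, and

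$$X(\mathbf w,S)\ge\varphi(L)-\eta V(S)/\lambda\qquad\text{for }\mathbf w\in C_{S'}.$$

Restrict the integral $M_m$ to $C_{S'}$ and apply (9) with $\mathbf u=A(S)$ and $\mathbf u'=A(S')$. This gives

$$\mathbb E[\ln M_m\mid S]\ge\varphi(L)-\frac{\eta V(S)}\lambda-G(V(S))=\varphi(L)-\varphi(V(S)).$$

By (12), $\mathbb E\ln M_m>0$, which contradicts (13). □

**Lemma 4.** *Let $M\ge1$, and let $\xi(\mathbf w,S)\ge0$ satisfy $\Pr(\xi>L)\le Me^{-L}$ for all $L\ge2$. Then $\mathbb E_Q\,\xi^2\le\ln^2(4M/\delta)$ with probability at least $1-\delta$ over $S$.*

*Proof.* Put $L=\ln(4M/\delta)-1\ge2$. Integrating the tail gives $\mathbb E(\xi^2-L^2)_+\le2(L+1)Me^{-L}$. By Markov's inequality,

$$\Pr\big(\mathbb E_Q\,\xi^2>(L+1)^2\big)\le\frac{2L+2}{2L+1}\cdot\frac{e\delta}4\le\delta.\qquad\square$$

## C. Derivation of Theorem 3 and Corollary 1

For $q\ge0$ and $x\in[0,1)$,

$$\mathrm{KL}_+(q\|x)=\sup_{\eta>0}\big\{-\eta q-\ln(1-x+xe^{-\eta})\big\}.\tag{14}$$

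On this domain $\mathrm{KL}_+$ is continuous, jointly convex, nonincreasing in $q$ and nondecreasing in $x$. Call $(q,p,L)$ *good* if

$$\mathrm{KL}_+\Big(q+\frac L{\lambda m}\,\Big\|\,e^{-\lambda}T_b(p)\Big)\le\frac{G(L)}m\qquad\text{for all }\lambda,s,\omega.\tag{15}$$

This is a closed condition, and it is preserved when $L$ increases or $p$ decreases. It holds for $L\ge m$, since $1/\lambda\ge e^{-\lambda}$.

Fix $L\ge2$ and $k\in\{0,\dots,m\}$, and suppose that $(k/m,p,L)$ is not good. By (14), there are $\lambda,s,\omega,\eta$ such that, with $x=e^{-\lambda}T_b(p)$,

$$-\eta k-m\ln(1-x+xe^{-\eta})>\eta L/\lambda+G(L).\tag{16}$$

Take $W=\{e_{\mathcal D}\ge p\}$ and $r=e^{-\eta\ell}/(1-x+xe^{-\eta})$. Since $e^{-\eta\ell}=1-(1-e^{-\eta})\ell$, Lemma 2(a) verifies the hypothesis of Lemma 3. When $e_S(\mathbf w)=k/m$, the left side of (16) equals $X(\mathbf w,S)$. Hence

$$\Pr\big(e_S(\mathbf w)=k/m,\ e_{\mathcal D}(\mathbf w)\ge p\big)\le e^{-L}.$$

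These events are nested in $p$. Their union over all $p$ for which $(k/m,p,L)$ is not good therefore also has probability at most $e^{-L}$.

Let $\xi(\mathbf w,S)$ be the least $L\ge2$ for which $(e_S(\mathbf w),e_{\mathcal D}(\mathbf w),L)$ is good. Summing over $k$ gives $\Pr(\xi>L)\le(m+1)e^{-L}$. By Lemma 4, $\mathbb E_Q\,\xi^2\le\Lambda^2$ with probability at least $1-\delta$.

On this event, fix any $\lambda,s,\omega$ and average (15) at $(e_S(\mathbf w),e_{\mathcal D}(\mathbf w),\xi)$ over $\mathbf w\sim Q$. We have

$$\mathbb E_Q\,\xi\le\Lambda,\qquad\mathbb E_Q\,T_b(e_{\mathcal D})\ge T_b(E),\qquad\mathbb E_Q\,G(\xi)\le G(\Lambda).$$

Convexity and monotonicity of $\mathrm{KL}_+$ now give (4). □

For Corollary 1, take $\lambda=1$, $s=1/2$ and $\omega=0$ in (5). The Cauchy–Schwarz inequality gives

$$T_\beta(E)\le3e\Big(\hat E+\frac{3\Lambda+\beta^2\Lambda^2}m\Big).$$

Thus $E\le T_{-\beta}(x)$ with $x$ as in the corollary, and (10) applies. □

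## D. Derivation of Theorem 4 and Corollary 2

Assume $\varepsilon_p<1$, since (6) is otherwise trivial. Take $\lambda=\lambda_p$, $s=1/2$ and $\omega=(\sigma^2-1)/2$, so that (3) gives $b=\beta/\sigma$. Put $H=\sqrt{\ln(e/p)}\ge1$. Then $bH<1/4$, $\lambda<1/15$, and $\alpha=1-\lambda-3bH$ lies in $(0,1)$.

For $x\in(0,1]$, the inequality $x\ln(p/x)\le p$ gives $x\ln(1/x)\le xH^2+p$. Hence

$$2x\sqrt{\ln(1/x)}\le Hx+\frac{x\ln(1/x)}H\le2Hx+Hp.$$

Together with (10), $b\le H$ and $T_{\sqrt2b}(x)\le x$, this yields

$$e^{-\lambda}T_{\sqrt2b}(x)\ge x-2bx\sqrt{\ln(1/x)}-b^2x-\lambda x\ge\alpha x-bHp.\tag{17}$$

The outer inequality also holds at $x=0$.

Let $W=\mathbb R^n$ and define

$$f(\mathbf w,z)=\alpha e_{\mathcal D}(\mathbf w)-bHp-\ell(\mathbf w,z),\qquad r=1+\lambda f.$$

By Lemma 2(b) and (17), $\mathbb E\,r\le1$ in every one-example experiment. Since $|f|\le2$, we have $r\ge1/2$. Lemma 3 therefore applies with $\eta=2\lambda$, and

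$$\varphi(x)\le6x+4n\ln\sigma+2b^2x^2/\lambda^2.$$

Apply Lemma 4 with $M=1$ to $\xi=\varphi^{-1}(\max\{X,\varphi(0)\})$, and use (11). With probability at least $1-\delta$,

$$\frac{\mathbb E_QX}{\lambda m}\le\frac{\varphi(\Lambda_0)}{\lambda m}\le\frac{6(\Lambda_0+n\ln\sigma)}{\lambda m}+\frac{2b^2\Lambda_0^2}{\lambda^3m}\le8\lambda p.$$

On the other hand, $\ln r\ge\lambda f-\lambda^2f^2$ and $f^2\le2(e_{\mathcal D}+\ell+p)$. We may assume $\hat E\le E$, and then

$$\frac{\mathbb E_QX}{\lambda m}\ge\alpha E-bHp-\hat E-2\lambda(E+\hat E+p)\ge E-\hat E-(4bH+7\lambda)\max\{E,p\}.$$

The last two displays prove (6). □

For Corollary 2, apply Theorem 4 at $p_k=2^{-k}$ with failure probability $\delta/((k+1)(k+2))$, for every $k\ge0$. These probabilities sum to $\delta$. If $E<1/m$, the left side of (8) is at most $1/m$.

Otherwise choose $k$ with $p_k/2<E\le p_k$, and put $L_k=\ln(4(k+1)(k+2)/\delta)$. Using $2bL_k\sqrt{p_k/m}\le b^2p_kL_k+L_k/m$, we obtain

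$$\frac{(E-\hat E)_+^2}E\le2p_k\varepsilon_{p_k}^2=O\left(b^2p_k\Big(\ln\frac e{p_k}+L_k\Big)+\frac{L_k+n\ln\sigma}m\right).$$

Since $k\le\log_2(1/E)\le\log_2m$, we have both $L_k=O(\ln\frac1{\delta E})$ and $L_k=O(\ln\frac{\ln(3m)}\delta)$. This gives (8). □

## E. Derivation of Theorems 5 and 6

We specify distributions on finitely many unit vectors $\mathbf z$, and algorithms with outputs $\mathbf v$. They become two-view problems through

$$y=1,\qquad\mathbf x_1=\mathbf x_2=\mathbf z/\sqrt2,\qquad\mathbf u_1=\mathbf u_2=\mathbf v/\sqrt2.$$

This preserves stability, makes the views agree, and gives Gibbs loss $F(\mathbf v^\top\mathbf z)$. Any input outside the support is treated as one fixed support point. The vectors $\mathbf e_0,\mathbf e_1,\dots$ are orthonormal.

### E.1. Two Constructions

**Memorization.** Fix $a\in\mathbb R$, $\gamma\in(0,1)$ and $N>m$. Let $\mathbf z=\gamma\mathbf e_0+\sqrt{1-\gamma^2}\,\mathbf e_j$, with $j$ uniform on $\{1,\dots,N\}$. On a sample with indices $j_1,\dots,j_m$, output

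$$\frac a\gamma\mathbf e_0+\frac\beta{\sqrt2}\sum_{i=1}^m\mathbf e_{j_i}.$$

This algorithm is $\beta$-stable. Unseen points have margin exactly $a$, so every sample satisfies

$$\hat E\le F\Big(a+\beta\sqrt{(1-\gamma^2)/2}\Big),\qquad(1-m/N)F(a)\le E\le F(a).\tag{18}$$

**Derandomization.** The next lemma turns a randomized selection rule into a stable deterministic algorithm.

**Lemma 5.** *Let $\pi(\cdot|S)$ be strictly positive distributions on a finite set of at least two vectors, each of norm at most $\varrho$. Suppose that every $\ln(\pi(\mathbf v|S)/\pi(\mathbf v'|S))$ changes by at most $\zeta>0$ between neighbors. For any set $\mathcal B$ of pairs $(S,\mathbf v)$, there is a deterministic $\beta$-stable algorithm $A$ with*

$$\Pr\big((S,A(S))\in\mathcal B\big)\ge e^{-\zeta\varrho/\beta}\Pr_{S,\ \mathbf v\sim\pi(\cdot|S)}\big((S,\mathbf v)\in\mathcal B\big).$$

*Proof.* Put $t=\zeta\varrho/\beta$. Draw independent standard exponential variables $\chi_{\mathbf v}$, and define

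$$\Gamma_{\mathbf v}(S)=\min_{\mathbf v'\ne\mathbf v}\ln\frac{\pi(\mathbf v|S)/\chi_{\mathbf v}}{\pi(\mathbf v'|S)/\chi_{\mathbf v'}},\qquad A(S)=\sum_{\mathbf v}\min\Big\{1,\frac{(\Gamma_{\mathbf v}(S))_+}t\Big\}\mathbf v.$$

At most one $\Gamma_{\mathbf v}(S)$ is positive. Let $S$ and $S'$ be neighbors. If $\Gamma_{\mathbf v}(S)>0$ and $\Gamma_{\mathbf v'}(S')>0$ with $\mathbf v\ne\mathbf v'$, then $\Gamma_{\mathbf v}(S)+\Gamma_{\mathbf v'}(S')\le\zeta$. Otherwise at most one vector contributes to the two outputs, and its $\Gamma$ changes by at most $\zeta$. In both cases $\|A(S)-A(S')\|\le\zeta\varrho/t=\beta$.

For fixed $S$ and $\mathbf v$, write $\pi=\pi(\mathbf v|S)$. The variables $\chi_{\mathbf v}/\pi$ and $\min_{\mathbf v'\ne\mathbf v}\chi_{\mathbf v'}/\pi(\mathbf v'|S)$ are independent exponentials with rates $\pi$ and $1-\pi$. Hence

$$\Pr_\chi(A(S)=\mathbf v)\ge\Pr_\chi(\Gamma_{\mathbf v}(S)\ge t)=\frac\pi{\pi+e^t(1-\pi)}\ge e^{-t}\pi.$$

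Sum over the $\mathbf v$ with $(S,\mathbf v)\in\mathcal B$, average over $S$, and fix a value of $\chi$ that attains at least the average. □

### E.2. Proof of Theorem 5

*Part 1.* In (18), take $a=F^{-1}(q)-\beta\sqrt{(1-\gamma^2)/2}$, and let $\gamma\to0$ and $N\to\infty$. This gives $B\ge T_{-\beta/\sqrt2}(q)=\Phi(\Phi^{-1}(q)+\beta/\sqrt2)$.

*Part 2.* Fix $\lambda$ and $s$, and take $\omega=0$. Since $\Lambda=o(\sqrt m)$, both $\Lambda/(\lambda m)$ and $G(\Lambda)/m$ tend to zero. By (5), $\limsup B\le T_{-b}(\min\{1,e^\lambda q\})$. Now let $\lambda,s\to0$.

*Part 3.* Fix $0<\alpha<q/24$, and put $d=\lceil m/\alpha\rceil$ and $t=F^{-1}(\alpha)$. Let $\mathbf z$ be uniform on $\mathbf e_1,\dots,\mathbf e_d$. Select $\mathbf v\in\{-t,t\}^d$ with independent coordinates, where $v_j=t$ has probability $1-\alpha$ if $\mathbf e_j$ occurs in $S$, and probability $\alpha$ otherwise.

Then $\mathbb E\hat E\le2\alpha$. At most a fraction $\alpha$ of the coordinates occur in $S$, so $\mathbb E[1-E]\le3\alpha$. By Markov's inequality, $\hat E\le8\alpha\le q$ and $E\ge1-12\alpha$ hold together with probability at least $1/2$.

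Replacing an example affects at most two coordinates, so Lemma 5 applies with $\zeta=4\ln(1/\alpha)$ and $\varrho=t\sqrt d$. It gives a $\beta$-stable algorithm for which the same event has probability at least $e^{-O(\sqrt m)}$. This exceeds $\delta_m$ for large $m$. Now let $\alpha\to0$.

*Part 4.* With $\lambda=1$, $\omega=0$ and fixed $s$, inequality (5) gives $T_b(E)\le m^{-1+o(1)}$ when $\hat E\le1/m$. Use this, Part 1 and $\ln F(x)\sim-x^2/2$, and let $s\to0$. We obtain

$$F^{-1}(B)=(1-c/2+o(1))\sqrt{2\ln m},$$

which gives both claims. □

### E.3. Proof of Theorem 6

Since $\varepsilon_p$ decreases in $p$, the case $p>1/2$ follows from the case $p=1/2$. Assume $p\le1/2$. It suffices to attain each of the two summands of $\varepsilon_p$ separately.

*The first summand.* Put $a=F^{-1}(p)\ge0$ in (18). Then $E\le p$, and the guaranteed gap can be made arbitrarily close to $p-F(a+\beta/\sqrt2)$.

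The Gaussian hazard rate $h=-F'/F$ is increasing and satisfies $h(a)\ge\max\{a,3/4\}$. The Lipschitz property of $\sqrt{-2\ln F}$ gives $\sqrt{\ln(e/p)}\le2+a\le4h(a)$. Hence

$$p-F(a+\beta/\sqrt2)\ge p\big(1-e^{-\beta h(a)/\sqrt2}\big)\ge\frac p{12}\min\Big\{1,\beta\sqrt{\ln(e/p)}\Big\}.$$

*The second summand.* Put $K=mp$ and $L=\ln(1/\delta)\ge12$. Let $\mathbf z=\mathbf e_0$ with probability $1-p$, and let it equal each of $\pm\mathbf e_1,\dots,\pm\mathbf e_d$ with probability $p/(2d)$.

We use outputs $a\mathbf e_0+\mathbf v$, where $\mathbf v$ lies in the span of $\mathbf e_1,\dots,\mathbf e_d$ and $a$ is a constant with $F(a)\le p/4$. Since $F(t)+F(-t)=1$,

$$E=(1-p)F(a)+p/2\in[p/2,p].$$

If $K<1$, take $d=1$ and $\mathbf v=0$. With probability $(1-p)^m\ge4^{-K}\ge1/4$, every example equals $\mathbf e_0$. The gap is then at least $p/4$.

If $K\ge1$, take

$$d=\Big\lfloor\min\big\{K,\ \max\{L/2,\ \beta L\sqrt K/4\}\big\}\Big\rfloor\ge1,$$

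and choose $a$ with $mF(a)\le\sqrt{Kd}/36$. Let $N$ be the number of examples different from $\mathbf e_0$, and let $\mathbf g$ be their sum. With $\gamma=1/2-F(1)\in[1/3,1/2]$, every $\mathbf v\in\{-1,1\}^d$ satisfies

$$m(E-\hat E)\ge Z-mF(a),\qquad Z=\frac{K-N}2+\gamma\,\mathbf v^\top\mathbf g.$$

Put $\tau=\sqrt{K/d}\ge1$, and select $\mathbf v\in\{-1,1\}^d$ with $\pi(\mathbf v|S)\propto\exp(\mathbf v^\top\mathbf g/(2\tau))$. We have $\mathbb E g_j^2=\tau^2$ and $\mathbb E g_j^4\le\tau^2+3\tau^4\le4\tau^4$. Using $x\tanh x\ge x^2-x^4/3$,

$$\mathbb E\,\mathbf v^\top\mathbf g=\sum_{j=1}^d\mathbb E\Big[g_j\tanh\frac{g_j}{2\tau}\Big]\ge d\Big(\frac\tau2-\frac\tau6\Big)=\frac{\sqrt{Kd}}3.$$

So $\mathbb EZ\ge\sqrt{Kd}/9$. Also $\operatorname{Var}N\le K$ and $\mathbb E\|\mathbf g\|^2=K$, so $\mathbb EZ^2\le Kd$. The Cauchy–Schwarz inequality gives

$$\Pr\big(Z\ge\sqrt{Kd}/18\big)\ge1/324.$$

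On this event, $E-\hat E\ge\frac p{36}\sqrt{d/K}\ge\frac p{144}\min\{1,\lambda_p\}$, where we used $\Lambda_0\le2L$.

It remains to make the algorithm deterministic. If $d\le L/2$, one of the $2^d$ constant outputs attains the event with probability at least $2^{-d}/324$. Otherwise $d\le\beta L\sqrt K/4$, and we apply Lemma 5 to $\mathbf v$ with $\zeta=2/\tau$ and $\varrho=\sqrt d$. Here

$$\zeta\varrho/\beta=2d/(\beta\sqrt K)\le L/2.$$

In both cases a $\beta$-stable algorithm attains the event with probability at least $e^{-L/2}/324>\delta$. □
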